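# Exact Ex-Ante Fairness under Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** An accurate differentially private learner cannot guarantee that every classifier it outputs is exactly fair. We show that it can be exactly fair *ex ante*, meaning that the group rates agree once they are averaged over the learner's own randomness. We give pure $\varepsilon$-DP post-processing algorithms with this property for statistical parity, equal opportunity, and equalized odds. The equalities hold on every dataset or, in a second version, on every population at every sample size. Group sizes remain private, and the classifier actually released is approximately fair. We also determine the price of exactness. For two groups with no rare group–label pair, the optimal excess error on $n$ records is $\Theta(1/(n\varepsilon))$ for the first two criteria and $\Theta(\log(n\varepsilon)/(n\varepsilon))$ for equalized odds. Sampling adds $\Theta(1/\sqrt n)$. The logarithm is not needed for approximate fairness, and it persists under $(\varepsilon,\delta)$-DP with $\delta\le 1/n$.

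## I. Introduction

A classifier trained on personal records should reveal little about any one record, and it should not treat one demographic group worse than another. Differential privacy (DP) [1] formalizes the first requirement. The second is often expressed as an equality of rates across groups, such as statistical parity, equal opportunity, or equalized odds [2]. Such equalities conflict with the noise that DP requires. Cummings et al. [3] proved that an $\varepsilon$-DP learner whose output always satisfies equal opportunity cannot in general beat the constant classifiers, even with full access to the distribution. Agarwal [4] extended this to approximate fairness that must hold with probability one.

Private fair learners have therefore settled for a gap that is small with high probability or in expectation [3], [5]–[8]. Two are especially close to this work. Jagielski et al. [5] solve the post-processing program of [2] on a table of noisy counts. Ghoukasian and Asoodeh [6] estimate the acceptance rates of two decoupled classifiers with the Laplace mechanism, and then flip as few predictions as possible to bring both rates to their midpoint. Their non-private algorithm has perfect parity, and they remark that this is lost under privacy.

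The impossibility results leave a basic question open. Fair post-processing is randomized even without privacy, and its rates are averages over the coins that flip the predictions. A private learner uses further coins. *If these are averaged as well, can the rates be exactly equal on every input, and at what cost in accuracy?* This asks whether the privacy noise can be made to favor no group systematically. Plugging noisy rates into a fair rule does not achieve this, as Section IV shows.

Without privacy, Chzhen and Schreuder [9, Theorem 7.2] use randomized ranks to obtain exact statistical parity on average over a calibration sample. With privacy, Khalili et al. [10] give conditions on the score distributions under which the exponential mechanism makes a selection procedure perfectly fair. We know of no earlier accurate private learner that is exactly fair on all inputs. Table I summarizes the comparison.

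**Table I. Guarantees of related methods**

| Reference | Criterion | Private | Exact ex ante on all inputs |
|---|---|---|---|
| [3] | equal opportunity | ✓ | ✗ |
| [5] | equalized odds | ✓ | ✗ |
| [6], [7], [8] | statistical parity | ✓ | ✗ |
| [9] | statistical parity | ✗ | ✓ |
| This work | all three | ✓ | ✓ |

Our starting point is the idea of [6]: leave the classifier intact and repair it by random flips computed from a few noisy counts. Unbiased estimators for functions of such counts are known [11]–[13]. They need not take values in $[0,1]$, however, and clipping them restores the bias. We use the fact that a fairness equality survives when both sides are multiplied by the same factor, even an unknown one. All groups share one weight that decays away from a privately proposed table, and the counts are debiased relative to this weight. Our contributions are as follows:

- We prove that exact equalized odds costs a logarithmic factor more under DP than approximate equalized odds (Proposition 1).
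- We achieve exact statistical parity and equal opportunity at the same rate as their approximate versions (Theorem 3).
- We achieve exact equalized odds for any number of groups (Theorem 4). This matches the lower bound, and it turns any approximately fair private learner into an exactly fair one (Corollary 5).

As in [2] and [6], the sensitive attribute is available at prediction time.

## II. Notation and Basic Definitions

A record is a triple $(X,A,Y)\in\mathcal X\times[m]\times\{0,1\}$ with distribution $\mu$. A classifier $h:\mathcal X\times[m]\to[0,1]$ gives the probability of predicting 1. Its error is $\mathrm{err}(h)=\mathbb E_\mu|h(X,A)-Y|$. The letter $C$ denotes absolute constants that may change between occurrences.

Each fairness criterion is specified by a family of events, called *blocks*, indexed by $j=(a,y)$:

- For equalized odds, the blocks are $\{A=a,Y=y\}$ with $y\in\{0,1\}$.
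- For equal opportunity, they are $\{A=a,Y=1\}$.
- For statistical parity, they are $\{A=a\}$.

In the last two cases the index $y$ takes a single value, and we drop it when convenient. The rate of $h$ on a block is $r_j(h)=\mathbb E_\mu[h\mid \text{block } j]$. Its gap is
$$\Delta(h)=\max_{a,a',y}|r_{a,y}(h)-r_{a',y}(h)|,$$
where blocks of probability zero are omitted.

A *flipping rule* is a family $k=(k_a)$ of affine maps from $[0,1]$ to itself. It replaces a prediction $z\in\{0,1\}$ in group $a$ by 1 with probability $k_a(z)$, and by 0 otherwise. Thus $(k\circ h)(x,a)=k_a(h(x,a))$ and $r_{a,y}(k\circ h)=k_a(r_{a,y}(h))$. Each $k_a$ is 1-Lipschitz. Our benchmark is the best fair post-processing with full knowledge of $\mu$:
$$\mathrm{OPT}(h)=\min\{\mathrm{err}(k\circ h):\Delta(k\circ h)=0\}.$$

We treat two data models together, distinguished by a bit $\kappa$ that the learner knows.

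- **Fixed data ($\kappa=0$).** The dataset $D$ is an arbitrary list of $n$ records, and $\mu$ is its empirical distribution. Put $D_1=D_2=D$ and $n'=n$.
- **Sampled data ($\kappa=1$).** The dataset $D$ consists of $n\ge2$ independent draws from an unknown $\mu$. Let $D_1,D_2$ be disjoint parts of size $n'=\lfloor n/2\rfloor$.

**Definition 1** (Differential privacy [1]). A mechanism $M$ is $(\varepsilon,\delta)$-DP if $\mathbb P(M(D)\in S)\le e^\varepsilon\,\mathbb P(M(D')\in S)+\delta$ for every event $S$, whenever $D'$ is obtained from $D$ by replacing one whole record. If $\delta=0$, it is $\varepsilon$-DP.

**Definition 2** (Exact fairness). Let $f$ be the output of a learner, and let $\bar f=\mathbb E f$. The expectation is over the learner's coins and, if $\kappa=1$, over the sample. The learner is *exactly fair* (ex ante) if $\Delta(\bar f)=0$ for every dataset ($\kappa=0$), or for every $\mu$ ($\kappa=1$).

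The expectation cannot be dropped, by the argument of [3], [4]. Suppose that $\Delta(f)=0$ almost surely on every fixed dataset. Take $D$ with no empty block, and form $D'$ by replacing a record $(x,a,1)$ with $(x',a,1)$. Classifiers that are unfair on $D'$ have probability zero under $M(D')$, and hence probability at most $\delta$ under $M(D)$. A classifier that is fair on both datasets has $f(x,a)=f(x',a)$. So, except with probability $\delta$, the output cannot tell $x$ from $x'$.

Finally, let $n_j=n'\mu(\text{block } j)$ and define
$$\Gamma=\sum_j\Big(\frac{\kappa}{\sqrt{n_j}}+\frac1{\varepsilon n_j}\Big),\qquad 
\Gamma'=\sum_j\Big(\frac{\kappa}{\sqrt{n_j}}+\frac{\ln(e+\varepsilon n_j)}{\varepsilon n_j}\Big).$$
Both are infinite if some $n_j=0$. The algorithms do not know the $n_j$.

## III. Main Results

We first state what any exactly fair private learner must pay. We then describe the two ingredients shared by our algorithms. Section III-A treats criteria with one rate per group, and Section III-B treats equalized odds. Proofs are in the appendix.

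**Proposition 1.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $m=2$, $\mathcal X=\{0,1\}$ and $h(x,a)=x$. Let $\varepsilon\le1$, $\delta\le1/n$ and $n\varepsilon\ge C_0$, with $n$ divisible by 12. For each of the three criteria and every exactly fair $(\varepsilon,\delta)$-DP learner, there is an input with $\mu(A=a,Y=y)\ge1/8$ for all $a,y$ on which*
$$\mathbb E\,\mathrm{err}(f)-\mathrm{OPT}(h)\ge c_0\Big(\frac\kappa{\sqrt n}+\frac1{n\varepsilon}\Big).$$
*For equalized odds, $1/(n\varepsilon)$ can be replaced by $\ln(n\varepsilon)/(n\varepsilon)$.*

On this feature space every classifier is a post-processing of $h$, so the bound applies to all learners.

The first ingredient is a private proposal. To *tabulate* a classifier $g$, set $Z_i=g(X_i,A_i)$ if $\kappa=0$, and draw $Z_i\sim\mathrm{Bernoulli}(g(X_i,A_i))$ independently if $\kappa=1$. Record $i$ then adds $Z_i$ to the cell $z=1$ of its category and $1-Z_i$ to the cell $z=0$. Steps 1–3 below are essentially the post-processor of [5].

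> **Algorithm 1: Private proposal**
>
> **Input:** classifier $h$, dataset $D$, parameter $\varepsilon$. Put $b=4/\varepsilon$.
>
> 1. Tabulate $h$ on $D_1$ by group and label. Add independent $\mathrm{Lap}(b)$ noise to the $4m$ cells and replace negative entries by 0. Call the result $V$.
> 2. Let $\nu_j$ be the mass of $V$ in block $j$. If some $\nu_j=0$, stop with final output $f=g=0$. Otherwise let $\tilde p=V/\|V\|_1$.
> 3. By linear programming, find a flipping rule $k^\circ$ of least error under $\tilde p$ among those with zero gap under $\tilde p$. Let $t_y$ be its common rates under $\tilde p$, and put $g=k^\circ\circ h$.
> 4. Tabulate $g$ on $D_2$ by block, giving a count $N_c$ for each cell $c=(j,z)$. Add independent $\mathrm{Lap}(b)$ noise to obtain $\tilde N_c$.

Here $h$ is fixed independently of $D$; Corollary 5 covers a learned $h$. For a cell $c=(a,y,z)$, let $\nu_c=\nu_{a,y}$. Let $q_c=t_y$ if $z=1$, and $q_c=1-t_y$ if $z=0$. The proposal predicts that $N_c\approx\nu_cq_c$. We measure the deviation by
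$$e_c(x)=|x/\nu_c-q_c|,\qquad e_c=e_c(\tilde N_c).$$

The second ingredient is a corrected count. Given weight functions $w_c:\mathbb R\to(0,1]$ determined by Steps 1–3, define
$$\xi_c=\frac{\tilde N_c\,w_c(\tilde N_c-\kappa)-\int_0^\infty e^{-u/b}\big[w_c(\tilde N_c-\kappa+u)-w_c(\tilde N_c-\kappa-u)\big]\,du}{\nu_c\,w_c(\tilde N_c)}.\tag{1}$$
Our weights are piecewise exponential, so the integral is elementary.

**Lemma 2.** *Condition on Steps 1–3, and let $p_c=\mathbb EN_c/n'$.*

*(i) For each $d$ there is a number $K_d$ such that every set $S$ of $d$ cells satisfies*
$$\mathbb E\Big[\prod_cw_c(\tilde N_c)\prod_{c\in S}\xi_c\Big]=K_d\prod_{c\in S}\frac{p_c}{\nu_c}.$$

*(ii) Suppose that $\ln w_c$ is $\ell_c$-Lipschitz, with $b\ell_c\le\frac12$ and $\kappa\ell_c\le\frac12$. Then, for every value of $\tilde N_c$,*
$$\xi_c=(1+\alpha_c)q_c+\eta_c,\qquad|\alpha_c|\le2\kappa\ell_c,\qquad|\eta_c|\le2e_c+3b/\nu_c.$$

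Part (i) combines a Stein-type identity for the Laplace law (cf. [11], [14]) with the multinomial form of Hudson's identity [15]. It says that all homogeneous multilinear polynomials of one degree are estimated without bias, up to a common factor. Using a coarse private estimate to prepare a finer one is familiar from [16]. Here the identity holds even when the coarse estimate is wrong.

Both algorithms end with the same operation. Let $H_a(z)$, for $a\in[m]$ and $z\in\{0,1\}$, be numbers with $\max H-\min H\le1$. Then $\mathrm{Shift}(H,t)$ denotes the flipping rule $k_a(z)=T+H_a(z)$, where $T$ is the point of $[-\min H,\,1-\max H]$ nearest to $t$. It satisfies
$$|T-t|=\max_{a,z}\ \mathrm{dist}\big(t+H_a(z),[0,1]\big).\tag{2}$$
Since all groups receive the same $T$, this step does not change any difference between their rates.

### A. Exact Post-Processing With One Rate

For statistical parity and equal opportunity, the cells are pairs $(a,z)$ and there is a single target $t$.

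> **Algorithm 2: Exact statistical parity or equal opportunity**
>
> 1. Run Algorithm 1. If some $\nu_j<8(b+\kappa)$, return the constant classifier $t$.
> 2. Compute (1) with $w_c(x)=\exp(-4e_c(x))$.
> 3. Put $\tau_c=(3b+8\kappa)/\nu_c$ and $W=\prod_cw_c(\tilde N_c)e^{-2\tau_c}$.
> 4. Put $H_a(1)=W\xi_{a,0}$ and $H_a(0)=-W\xi_{a,1}$.
> 5. **Return** $f=k\circ g$, where $k=\mathrm{Shift}(H,t)$.

**Theorem 3.** *For either criterion and either data model, Algorithm 2 is always well defined and has the following properties:*

- *(Privacy guarantee) It is $\varepsilon$-DP.*
- *(Fairness guarantee) It is exactly fair, and $\mathbb E\Delta(f)\le C\Gamma$.*
- *(Utility guarantee) $\mathbb E\,\mathrm{err}(f)\le\mathrm{OPT}(h)+C\Gamma$.*

*For statistical parity with two groups, suppose that $k^\circ$ is instead the midpoint rule of [6]. Then the first two properties still hold. The expected sum over groups of the probability of changing a prediction of $h$ is at most $\Delta(h)+C\Gamma$.*

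No exactly fair rule can make this sum smaller than $\Delta(h)$, by [6, Proposition 1] applied to the mean rule. Theorem 3 thus keeps the order of the expected guarantees in [6]. It also removes the systematic gap and the need for public group sizes.

### B. Exact Post-Processing With Two Rates

Equalized odds is harder because flipping cannot increase the distance between a group's true and false positive rates. If $g$ is uninformative in one group, the mean classifier must become uninformative in all groups. This must happen even though a private learner cannot be sure that it is in this situation. Algorithm 3 achieves it by multiplying each group's rule by the determinants of the other groups' tables.

> **Algorithm 3: Exact equalized odds**
>
> 1. Run Algorithm 1. Put $\sigma=t_1-t_0$ and $s=|\sigma|$. If $s=0$, return the constant classifier $t_0$.
> 2. Put $\theta=t_0(1-t_1)+t_1(1-t_0)$ and
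> $$\Lambda=8+64\ln\frac2\theta,\qquad\ell_c=\frac{\Lambda}{s\nu_c},\qquad\tau_c=\frac{6b}{\nu_c}+3\kappa\theta\ell_c.$$
> If $b\ell_c>1/2$ or $\tau_c>s/32$ for some $c$, return the constant classifier $t_0$.
> 3. Compute (1) with
> $$w_c(x)=\exp\Big(-\frac{8e_c(x)}s-64\ln\frac2\theta\cdot\Big(\frac{e_c(x)}s-\frac1{64}\Big)_+\Big),$$
> and put $W=\prod_cw_c(\tilde N_c)e^{-2\tau_c/s}$.
> 4. Writing $\xi_{ayz}$ for $\xi_{(a,y,z)}$, put
> $$d_a=\xi_{a00}\xi_{a11}-\xi_{a01}\xi_{a10},\qquad G_a(z)=\big(z\,\xi_{a00}-(1-z)\xi_{a01}\big)(\xi_{a10}+\xi_{a11}),$$
> $$H_a(z)=W\,G_a(z)\prod_{a'\ne a}\frac{d_{a'}}\sigma.$$
> 5. **Return** $f=k\circ g$, where $k=\mathrm{Shift}(H,t_0)$.

**Theorem 4.** *In either data model, Algorithm 3 is always well defined and has the following properties:*

- *(Privacy guarantee) It is $\varepsilon$-DP.*
- *(Fairness guarantee) It is exactly fair for equalized odds, and $\mathbb E\Delta(f)\le C\Gamma'$.*
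- *(Utility guarantee) $\mathbb E\,\mathrm{err}(f)\le\mathrm{OPT}(h)+C\Gamma'$.*

Exactness needs no lower bound on the block sizes. The logarithm has the same cause in Proposition 1 and Theorem 4. On data where the mean slope of the flipping rule must vanish, privacy forces occasional positive slopes, and these must be cancelled by negative slopes. Privacy then forces negative slopes on nearby data as well, where they are costly. They become rare enough only at a distance of about $\ln(n\varepsilon)/\varepsilon$ records.

**Corollary 5.** *(i) Consider two groups with $\mu(A=a,Y=y)\ge1/8$ for all $a,y$, and let $n,\varepsilon,\delta$ be as in Proposition 1. The minimax excess error of exactly fair $(\varepsilon,\delta)$-DP post-processing is*
$$\Theta\Big(\frac\kappa{\sqrt n}+\frac1{n\varepsilon}\Big)$$
*for statistical parity and equal opportunity. For equalized odds it is*
$$\Theta\Big(\frac\kappa{\sqrt n}+\frac{\ln(n\varepsilon)}{n\varepsilon}\Big).$$

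*(ii) Let $h$ be produced by any $(\varepsilon_0,\delta)$-DP learner, run on $D$ if $\kappa=0$ and on an independent sample if $\kappa=1$. Following it with Algorithm 3 gives an $(\varepsilon_0+\varepsilon,\delta)$-DP learner that is exactly fair for equalized odds, with*
$$\mathbb E\,\mathrm{err}(f)\le\mathbb E[\mathrm{err}(h)+\Delta(h)]+C\Gamma'.$$
*The same holds for Algorithm 2 and its criteria, with $\Gamma$ in place of $\Gamma'$.*

The uncorrected proposal $g$ has expected gap and excess error at most $C\Gamma$, also for equalized odds (Lemma 7). The logarithm is therefore the price of exactness itself. We do not claim that the dependence on the number of groups is optimal, and we have not optimized the constants.

## IV. Comparison With the Plug-In Rule

We report no experiments. The following calculation shows that the bias removed above can be of the same order as the whole privacy error.

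Given noisy acceptance rates $\tilde\alpha>\tilde\beta$, the midpoint rule of [6] flips a 1 in the first group with probability $\rho_1$ and a 0 in the second group with probability $\rho_2$, where
$$\rho_1=\frac{\tilde\alpha-\tilde\beta}{2\tilde\alpha},\qquad\rho_2=\frac{\tilde\alpha-\tilde\beta}{2(1-\tilde\beta)}.\tag{3}$$
The groups exchange roles if $\tilde\alpha<\tilde\beta$, and nothing is flipped in a tie. In [6], the two rates receive Laplace noise of scales $b_1,b_2$ and are projected onto $[0,1]$.

Suppose that $h$ accepts everyone in the first group and no one in the second. Write $\tilde\alpha=1-u$ and $\tilde\beta=v$, with $u,v\in[0,1]$. If $\tilde\alpha>\tilde\beta$, the final acceptance rates are
$$\frac12+\frac v{2(1-u)}\qquad\text{and}\qquad\frac12-\frac u{2(1-v)}.$$
Otherwise they are 1 and 0. For every value of the noise, the first group is therefore ahead by at least $(u+v)/2$. Since $\mathbb Eu=\frac{b_1}2(1-e^{-1/b_1})$, and similarly for $v$,
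$$\Delta(\bar f)\ge\frac14\sum_{a=1}^2b_a\big(1-e^{-1/b_a}\big).$$
For groups of comparable size and $n\varepsilon\ge1$, this has order $1/(n\varepsilon)$. It does not average out over repeated runs. For Algorithm 2, the same quantity is zero.

## Appendix

Appendix A proves the results of Section III in order. Appendix B proves two auxiliary lemmas on the accuracy of the proposal.

## Appendix A

### Proof of Proposition 1

**A coupling inequality.** We use the coupling method of [17]. Let $F$ be a $[0,1]$-valued function of the output. Put $\phi(D)=\mathbb EF(M(D))$ and $\delta'=\delta/(e^\varepsilon-1)\le1/(n\varepsilon)$. For neighboring datasets, DP gives $\phi(D)+\delta'\le e^\varepsilon(\phi(D')+\delta')$. If $D$ and $D'$ differ in $J$ positions, it follows that
$$\phi(D)\le\sqrt{\phi(D)}\le e^{\varepsilon J/2}\sqrt{\phi(D')+\delta'}.$$

Let $\mu,\mu'$ have total variation distance $\gamma$. For fixed data, we order the two datasets so that $J=n\gamma$. For sampled data, we couple them so that $J\sim\mathrm{Bin}(n,\gamma)$. In both cases $\mathbb Ee^{\varepsilon J}\le Q:=e^{2\varepsilon n\gamma}$, because $e^\varepsilon-1\le2\varepsilon$. The Cauchy–Schwarz inequality gives
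$$(\mathbb E_\mu F)^2\le Q\,(\mathbb E_{\mu'}F+\delta'),\tag{4}$$
and the same holds with $\mu$ and $\mu'$ exchanged.

It suffices to prove each term of the bound separately. Throughout, $C_0$ is taken large enough.

**The two common terms.** Let $X=0$ and let $A$ be uniform. Under $\mu_\pm$, let $Y$ be independent of $A$ with mean $\frac12\pm\eta$, where $\eta\le\frac14$. A constant classifier is optimal and fair. With $F=\frac12\sum_af(0,a)$, the two excess errors are $2\eta(1-\mathbb E_+F)$ and $2\eta\,\mathbb E_-F$.

Take $\eta=2\lceil1/\varepsilon\rceil/n$. Both distributions are then empirical distributions of $n$ records, and $Q\le e^{16}$. By (4), either $\mathbb E_+F\le\frac12$ or $\mathbb E_-F\ge e^{-16}/4-\delta'\ge e^{-16}/8$. This gives the term $1/(n\varepsilon)$.

If $\kappa=1$, take $\eta=1/(8\sqrt n)$. The two samples have relative entropy at most $16n\eta^2=\frac14$. By Pinsker's inequality, $\mathbb E_+F-\mathbb E_-F\le\frac12$, so the two excess errors sum to at least $\eta$.

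**The logarithmic term.** Put $i=\lceil\ln(n\varepsilon)/(12\varepsilon)\rceil$ and $\sigma=6i/n\le1$. Let $A$ be uniform, and let $Y$ be independent of $A$ with mean $\frac13$. Let $X=0$ whenever $Y=0$.

- Under $\mu$, let $\mathbb P(X=1\mid A=a,Y=1)=\sigma$ in both groups.
- Under $\mu'$, change this probability to 0 in the second group.

Both are empirical distributions of $n$ records. Here $\gamma=i/n$, so $Q^3=e^{6\varepsilon i}\le e^6\sqrt{n\varepsilon}$.

Let $F_x$ be the value of the output classifier at feature $x$ in the first group. Under $\mu'$, the true and false positive rates of the second group coincide. By exact fairness, so do the mean rates of the first group. Since $\sigma>0$,
$$\mathbb E_{\mu'}F_1=\mathbb E_{\mu'}F_0.\tag{5}$$

Under $\mu$, exact fairness implies that both groups have mean false positive rate $\mathbb E_\mu F_0$ and mean true positive rate $(1-\sigma)\mathbb E_\mu F_0+\sigma\mathbb E_\mu F_1$. The classifier $h$ is fair and has error $(1-\sigma)/3$. The excess error is therefore at least
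$$\tfrac13\big[\mathbb E_\mu F_0+\sigma(1-\mathbb E_\mu F_1)\big].$$

If $\mathbb E_\mu F_1\le\frac12$, this is at least $\sigma/6\ge\ln(n\varepsilon)/(12n\varepsilon)$. Otherwise, (4) and (5) give $\mathbb E_{\mu'}F_0\ge\frac1{4Q}-\delta'\ge\frac1{8Q}$. Applying (4) in the other direction,
$$\mathbb E_\mu F_0\ge\frac1{64Q^3}-\delta'\ge\frac{e^{-6}}{128\sqrt{n\varepsilon}}\ge\frac{e^{-6}}{128}\cdot\frac{\ln(n\varepsilon)}{n\varepsilon}.\qquad\blacksquare$$

### Proof of Lemma 2

(i) Write $L\sim\mathrm{Lap}(b)$ as $E_1-E_2$, where $E_1,E_2,E_3$ are independent exponential variables of mean $b$. Comparing densities shows that $\mathbb E[E_1\varphi(E_1)]=b\,\mathbb E\varphi(E_1+E_3)$ for bounded $\varphi$. Applying this to $E_1$ and to $E_2$ gives
$$\mathbb E[L\varphi(L)]=\int_0^\infty e^{-u/b}\,\mathbb E[\varphi(L+u)-\varphi(L-u)]\,du.$$
Take $\varphi(x)=w_c(N_c-\kappa+x)$, and put $\omega_c(x)=\mathbb Ew_c(x+L)$. By (1),
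$$\mathbb E[w_c(\tilde N_c)\xi_c\mid N]=\frac{N_c}{\nu_c}\,\omega_c(N_c-\kappa).$$
The noises in different cells are independent. With $\Omega(N)=\prod_c\omega_c(N_c)$, the expectation in the lemma is therefore
$$\mathbb E\Big[\Omega(N-\kappa\mathbf 1_S)\prod_{c\in S}\frac{N_c}{\nu_c}\Big].$$

If $\kappa=0$, then $N=n'p$ is deterministic, and we take $K_d=(n')^d\,\Omega(N)$.

If $\kappa=1$, then $N$ is multinomial with $n'$ trials, with one extra unreleased cell for records outside all blocks. For $d>n'$ the expectation is zero, and we take $K_d=0$. For $d\le n'$, cancelling each factor $N_c$ against $N_c!$ in the multinomial probabilities gives
$$\mathbb E\Big[\Omega(N-\mathbf 1_S)\prod_{c\in S}N_c\Big]=\frac{n'!}{(n'-d)!}\,\mathbb E\,\Omega(N^-)\prod_{c\in S}p_c.$$
Here $N^-$ is multinomial with $n'-d$ trials and the same probabilities. The factor in front of the last product depends on $S$ only through $d$.

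(ii) Formula (1) has the form $\nu_c\xi_c=(1+\alpha_c)\tilde N_c+\beta_c$, where $1+\alpha_c=w_c(\tilde N_c-\kappa)/w_c(\tilde N_c)$. The Lipschitz condition gives $|\alpha_c|\le e^{\kappa\ell_c}-1\le2\kappa\ell_c\le1$, and
$$|\beta_c|\le e^{\kappa\ell_c}\int_0^\infty e^{-u/b}(e^{\ell_cu}-e^{-\ell_cu})\,du=e^{\kappa\ell_c}\frac{2b^2\ell_c}{1-b^2\ell_c^2}\le3b.$$
Now put $\eta_c=(1+\alpha_c)(\tilde N_c/\nu_c-q_c)+\beta_c/\nu_c$. $\blacksquare$

### Proof of Theorem 3

**Privacy.** Fix the coins used in tabulation. Replacing a record changes each of the two tables by at most 2 in $\ell_1$ norm. Each Laplace release is thus $\varepsilon/2$-DP [1], and their adaptive composition is $\varepsilon$-DP. Everything else is post-processing.

**Well-definedness.** Let $U=\sum_c(2e_c+\tau_c)$, so that $W=e^{-2U}$. If Step 1 does not return, Lemma 2(ii) applies with $\ell_c=4/\nu_c$. It gives $|\xi_c-q_c|\le2e_c+\tau_c\le U$, and hence
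$$|H_a(z)-W(z-t)|\le WU.$$
Thus $\max H-\min H\le W(1+2U)\le1$.

Since $t+W(z-t)\in[0,1]$, equation (2) gives $|T-t|\le U$. Consequently,
$$|k_a(z)-z|\le U+WU+(1-W)\le4U.\tag{6}$$
If Step 1 returns the constant $t$, then $U\ge\frac14$. So the bound $|k_a(z)-z|\le4U$ also holds for $k_a\equiv t$.

**Exact fairness.** Condition on Steps 1–3 of Algorithm 1. They determine whether a constant is returned, and constants are fair. Otherwise, a block of positive probability has $r_a(g)=p_{a,1}/(p_{a,0}+p_{a,1})$. By Lemma 2(i),
$$\mathbb E\,r_a(f)=\mathbb ET+\frac{K_1e^{-2\sum_c\tau_c}}{\nu_a}\big[r_a(g)\,p_{a,0}-(1-r_a(g))\,p_{a,1}\big]=\mathbb ET.$$
This is the same for every $a$. Averaging over the conditioning proves exact fairness.

**Gap and utility.** We may assume $\Gamma\le1$, so that $\kappa/n_j\le\kappa/\sqrt{n_j}$. Let $\mathcal G$ be the event of Lemma 7. That lemma gives $\mathbb E[U\mathbf 1_{\mathcal G}]\le C\Gamma$. By (6),
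$$\Delta(f)\le8U+2\max_a|r_a(g)-t|,\qquad\mathrm{err}(f)\le\mathrm{err}(g)+4U.$$
Lemma 7 now gives both bounds on $\mathcal G$. Its complement contributes at most $\mathbb P(\mathcal G^c)\le C\Gamma$.

**Prediction changes.** The privacy, fairness and gap arguments used only that $k^\circ$ has zero gap under $\tilde p$. The midpoint rule has this property. Let $\alpha,\beta$ be the true rates of $h$, and suppose by symmetry that $\tilde\alpha\ge\tilde\beta$. The flip probabilities in (3) are at most $\frac12$, so the changes made by $k^\circ$ total
$$\alpha\rho_1+(1-\beta)\rho_2\le|\alpha-\beta|+\tfrac32\big(|\alpha-\tilde\alpha|+|\beta-\tilde\beta|\big).$$
By (6), the rule $k$ adds at most $8U$. Apply Lemma 7 on $\mathcal G$, and bound the total by 2 on $\mathcal G^c$. $\blacksquare$

### Proof of Theorem 4

Privacy follows as in Theorem 3. The definition of $\theta$ gives
$$\max\{s,\min(t_0,1-t_0)\}\le\theta\le1,\qquad\theta=2t_0(1-t_0)+\sigma(1-2t_0)\le2t_0(1-t_0)+s.\tag{7}$$
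In Parts 1–5 we assume that no constant is returned early. Then $3\kappa\theta\ell_c\le s/32\le\theta/32$, so $\kappa\ell_c\le1/96$. Also $b\ell_c\le\frac12$, and $\ln w_c$ is $\ell_c$-Lipschitz. Thus Lemma 2(ii) applies.

Define
$$u_a=\frac1s\sum_{c\text{ in group }a}(4e_c+\tau_c),\qquad U=\sum_au_a.$$
Then $W\le e^{-2U}$, with equality if every $e_c\le s/64$. We regard $G_a$ and $H_a$ as affine functions on $[0,1]$.

We use the following fact, obtained by expanding the product. If $|x_i^\circ|\le1$ and $|x_i-x_i^\circ|\le e^{u_i}-1$ for all $i$, then
$$\Big|\prod_ix_i-\prod_ix_i^\circ\Big|\le e^{\sum_iu_i}-1.\tag{8}$$

**1. Estimates within one group.** Fix $a$. With $c$ ranging over its four cells, put
$$\rho=3\max_c|\alpha_c|\le\tfrac1{16},\qquad E=\sum_c|\eta_c|,\qquad B=e^{2E}-1.$$
By Lemma 2(ii) and $q_{ay0}+q_{ay1}=1$,
$$\xi_{a0z}\,\xi_{a1z'}=(1+\rho_{zz'})\,q_{a0z}\,q_{a1z'}+B_{zz'},$$
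where $|\rho_{zz'}|\le\rho$ and $\sum_{z,z'}|B_{zz'}|\le2E+E^2\le B$.

The two cells of a block have the same $\ell_c$, so $\theta\rho\le3\kappa\theta\sum_c\ell_c$. Also $2E\le\sum_c(4e_c+6b/\nu_c)$. Together these give $\theta\rho+2E\le su_a$. Since $s\le1$, convexity gives $B/s\le e^{2E/s}-1$. Therefore
$$\rho+B\le\frac{\theta\rho+B}s\le e^{u_a}-1.\tag{9}$$

The products $q_{a00}q_{a11}$ and $q_{a01}q_{a10}$ have difference $\sigma$ and sum $\theta$. Hence $|d_a-\sigma|\le\theta\rho+B$, and so
$$|d_a/\sigma-1|\le e^{u_a}-1.\tag{10}$$
Summing over $z'$ in the same expansion shows that, for $z\in\{0,1\}$,
$$G_a(z)=(1+\rho_z)(z-t_0)+B_z,\qquad|\rho_z|\le\rho,\quad|B_z|\le B.\tag{11}$$
By (7), $t_y(1-t_0)+(1-t_y)t_0\le2\theta$ for both values of $y$. Averaging (11) over $z\sim\mathrm{Bernoulli}(t_y)$ therefore gives
$$|G_a(t_y)-y\sigma|\le2\theta\rho+B\le2s(e^{u_a}-1).\tag{12}$$

**2. Well-definedness.** By (8)–(11), for $z\in\{0,1\}$,
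$$|H_a(z)/W-(z-t_0)|\le e^U-1.\tag{13}$$
Thus $\max H-\min H\le W(2e^U-1)\le We^{2U}\le1$, for every value of the noise.

**3. Exact fairness.** Condition on Steps 1–3 of Algorithm 1. They determine whether a constant is returned early, and in that case the output is fair. Otherwise, for fixed $r$, the expression $H_a(r)/W$ is a homogeneous multilinear polynomial of degree $2m$ in the $\xi_c$.

Let a star denote evaluation at $\xi_c^*=p_c/\nu_c$. By Lemma 2(i), there is a number $K$, independent of $a$ and $r$, such that
$$\mathbb EH_a(r)=K\,G_a^*(r)\prod_{a'\ne a}\frac{d_{a'}^*}\sigma.$$
If block $(a,y)$ has positive probability, then $r_{a,y}(g)=\xi_{ay1}^*/(\xi_{ay0}^*+\xi_{ay1}^*)$. Direct substitution gives $G_a^*(r_{a,y}(g))=y\,d_a^*$. Therefore
$$\mathbb E\,r_{a,y}(f)=\mathbb ET+y\,K\sigma^{1-m}\prod_{a'=1}^md_{a'}^*.$$
The right side does not depend on $a$. Averaging over the conditioning proves exact fairness.

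**4. The shift is small.** We show that $|T-t_0|\le4sU$.

Suppose first that every $e_c\le s/32$. Then each $u_a\le5/8<\ln2$, so each $d_a/\sigma$ is positive by (10). Hence
$$\lambda_a:=W\prod_{a'\ne a}\frac{d_{a'}}\sigma\in(0,e^{-u_a}].$$
By (9), $\lambda_a(1+\rho_z)\in[0,1]$, so $t_0+\lambda_a(1+\rho_z)(z-t_0)\in[0,1]$. By (11), the point $t_0+H_a(z)$ is within $\lambda_aB$ of this number. By (9), $\lambda_aB\le s(1-e^{-u_a})\le sU$. Now apply (2).

Suppose instead that some $e_c>s/32$. The second term in the exponent of $w_c$ then gives $W\le\frac\theta2e^{-2U}$. By (13) and (7),
$$|H_a(z)|\le\theta/2\le\min(t_0,1-t_0)+s/2.$$
By (2), $|T-t_0|\le s/2\le16e_c\le4sU$.

**5. The target rates are nearly preserved.** Apply (8) to $G_a(t_y)/(2s)$ and the ratios $d_{a'}/\sigma$. By (10) and (12),
$$|H_a(t_y)-y\sigma|\le2sW(e^U-1)+s(1-W)\le2sU+s(1-W).$$
If every $e_c\le s/64$, then $1-W\le2U$. Otherwise $U\ge1/16$, so $1-W\le16U$. Combining this with Part 4,
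$$R:=\max_{a,y}|k_a(t_y)-t_y|\le22sU=22\sum_c(4e_c+\tau_c).\tag{14}$$

It remains to bound $\tau_c$. Since $\theta\ln(2/\theta)\le2/e$, we have $\theta\Lambda\le56$. The term $3\kappa\theta\ell_c$ is thus at most $168\kappa/(s\nu_c)$, and it is also at most $s/32$. Taking the geometric mean of these two bounds gives
$$\tau_c\le6b/\nu_c+3\kappa/\sqrt{\nu_c}.\tag{15}$$

**6. Early return.** If the constant $t_0$ is returned, then $k_a\equiv t_0$ and $R=s$. Let $\psi(x)=x\ln(e+1/x)$. This function is increasing and satisfies $\psi(x)\ge x$ and $\psi(8x)\le8\psi(x)$. If $s>0$, one of the following holds for some cell $c$, where $x=b/\nu_c$.

- We have $b\ell_c>1/2$. Since $\Lambda\le76\ln(2/s)$, this gives $s\le152\,x\ln(2/s)$. Either $s\le x$, or $s\le152\,x\ln(2/x)$. In both cases $s\le C\psi(x)$.
- We have $\tau_c>s/32$. Then one of the two terms of $\tau_c$ exceeds $s/64$. Using $\theta\Lambda\le56$, we get $s\le384x$ or $s\le104\kappa/\sqrt{\nu_c}$.

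**7. Gap and utility.** On the event $\mathcal G$ of Lemma 7, we have $\nu_j\ge n_j/2$ and $b/\nu_j\le8/(\varepsilon n_j)$. Parts 5 and 6 then give
$$R\le88\sum_ce_c+C\Gamma'.$$
Let $R_0=\max_{a,y}|r_{a,y}(g)-t_y|$. Since $k_a$ is 1-Lipschitz, $|r_{a,y}(f)-t_y|\le R+R_0$. The error of a classifier is a weighted average of its rates $r_{a,0}$ and $1-r_{a,1}$. Hence
$$\Delta(f)\le2(R+R_0),\qquad\mathrm{err}(f)\le\mathrm{err}(g)+R+2R_0.$$
Take expectations on $\mathcal G$ using Lemma 7, and add $\mathbb P(\mathcal G^c)\le C\Gamma\le C\Gamma'$. $\blacksquare$

### Proof of Corollary 5

In (i), every $n_j$ lies between $n/16$ and $n$. The claim follows from Proposition 1 and Theorems 3 and 4. In (ii), privacy follows from basic composition. For the other claims, condition on $h$, apply the relevant theorem and Lemma 6, and average over $h$. $\blacksquare$

## Appendix B

The next lemma is known for equalized odds with two groups [18]. We include the short proof in the form we need.

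**Lemma 6.** *If every block has positive probability, then $\mathrm{OPT}(h)\le\mathrm{err}(h)+\Delta(h)$ for each of the three criteria.*

*Proof.* With one rate per group, flip 1s to 0s until every group has the smallest of the rates. Within each block, this changes a prediction with probability at most $\Delta(h)$. Records outside all blocks have $Y=0$, and there the flips cannot increase the error.

For equalized odds, let $I_y$ be the smallest interval containing all the rates $r_{a,y}(h)$. Its length is at most $\Delta(h)$. If $I_0$ and $I_1$ meet, use a constant classifier with value in their intersection.

Otherwise, let $t_-<t_+$ be the endpoints of the two intervals that face each other. The two rates of each group can be labeled so that $r_-\le t_-<t_+\le r_+$. The affine map sending $r_\pm$ to $t_\pm$ has slope $v\in(0,1]$. Its values at 0 and 1 are $t_--vr_-\ge0$ and $t_++v(1-r_+)\le1$, so these maps form a flipping rule.

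In both cases the result is fair and each rate moves by at most $\Delta(h)$. The error therefore moves by at most $\Delta(h)$. $\blacksquare$

**Lemma 7.** *Suppose that $\Gamma<\infty$. Let $\tilde r_j$ be the rate of $h$ on block $j$ according to $\tilde p$. There is an event $\mathcal G$ with $\mathbb P(\mathcal G^c)\le C\Gamma$ on which $\nu_j\ge n_j/2$ for all $j$. Each of the quantities*
$$\sum_j|\tilde r_j-r_j(h)|,\qquad\sum_{a,y}|r_{a,y}(g)-t_y|,\qquad\sum_ce_c,\qquad\big(\mathrm{err}(g)-\mathrm{OPT}(h)\big)_+$$
*has expectation at most $C\Gamma$ after multiplication by $\mathbf 1_{\mathcal G}$. Only the last bound uses the optimality of $k^\circ$.*

*Proof.* Let $n'p^\circ$ be the expected table of $h$ before noise is added. Define
$$\zeta_j=\frac{\|(V-n'p^\circ)|_{\text{block }j}\|_1}{n_j},\qquad\zeta_j'=\frac1{n_j}\sum_z|\tilde N_{j,z}-n'p_{j,z}|,$$
with $\zeta_j'=0$ if Algorithm 1 stops in Step 2.

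A block has at most four cells. Each noise variable has mean absolute value $b$, and each count has variance at most $\kappa$ times its mean. Replacing negative entries by 0 does not increase the distance to $n'p^\circ$. By the Cauchy–Schwarz inequality,
$$\max\{\mathbb E\zeta_j,\mathbb E\zeta_j'\}\le4b/n_j+2\kappa/\sqrt{n_j}.$$
Let $\mathcal G$ be the event that every $\zeta_j\le\frac12$. Markov's inequality gives $\mathbb P(\mathcal G^c)\le C\Gamma$. On $\mathcal G$, we have $|\nu_j-n_j|\le\zeta_jn_j\le n_j/2$.

For nonzero nonnegative vectors $x$ and $x'$,
$$\Big\|\frac x{\|x\|_1}-\frac{x'}{\|x'\|_1}\Big\|_1\le\frac{2\|x-x'\|_1}{\|x'\|_1}.\tag{16}$$
On $\mathcal G$, this gives $|\tilde r_j-r_j(h)|\le\zeta_j$. For $j=(a,y)$, we have $t_y=k_a^\circ(\tilde r_j)$, and so $|r_j(g)-t_y|\le\zeta_j$. For a cell $c$ of block $j$, it follows that
$$e_c\le\frac{|\tilde N_c-n'p_c|+|n'p_c-n_jq_c|+|n_j-\nu_j|}{\nu_j}\le2(\zeta_j'+2\zeta_j).$$
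This proves the first three bounds.

For the last bound, let $k^*$ attain $\mathrm{OPT}(h)$. Its gap under $\tilde p$ is at most $2\max_j\zeta_j$. By Lemma 6, applied under $\tilde p$, some rule with zero gap under $\tilde p$ has $\tilde p$-error at most $2\max_j\zeta_j$ above that of $k^*$. The same is therefore true of $k^\circ$. The errors of any rule under $\tilde p$ and $p^\circ$ differ by at most $\|\tilde p-p^\circ\|_1$. Hence
$$\mathrm{err}(g)\le\mathrm{OPT}(h)+2\max_j\zeta_j+2\|\tilde p-p^\circ\|_1.$$
Finally, (16) gives
$$\mathbb E\big[\|\tilde p-p^\circ\|_1\mathbf 1_{\mathcal G}\big]\le\frac{8mb}{n'}+4\kappa\sqrt{\frac m{n'}}\le C\Gamma,$$
because there are at least $m$ blocks and each has $n_j\le n'$. $\blacksquare$
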